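# DAGs with No Absolute Values: Global Optimality in Continuous Optimization for Learning Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Gao and Yu proved that, for a convex score, the Karush–Kuhn–Tucker (KKT) conditions of an absolute value reformulation of NOTEARS characterize its local minima. They also gave an algorithm that reaches one. This paper strengthens those guarantees from local to global for the least-squares score. We first identify a class of signed matrices on which a log-determinant measures acyclicity without squares or absolute values. The resulting non-convex Lagrangian can be minimized in closed form, which leads to a method of multipliers. For every positive definite covariance and every initialization, the method returns a KKT point. If the residual variances are non-decreasing in some ordering, as in the equal-variance model, it returns the global minimum after polynomially many iterations. The guarantee is stable under perturbation and yields graph recovery from polynomially many samples. It holds for any number of variables and any signs of the weights. To our knowledge, convergence of a continuous method to the optimal DAG was previously known only for two variables, or locally for non-negative weights.

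## 1 Introduction

Score-based learning of a Bayesian network requires optimization over directed acyclic graphs (DAGs). The NOTEARS framework of Zheng et al. [21] expresses acyclicity as a continuous constraint, so that nonlinear programming can be applied.

Wei, Gao and Yu [18] developed the local theory of this framework. With absolute values as edge weights, the KKT conditions are necessary for local minimality (their Theorem 6). The conditions are sufficient when the score is convex (Theorem 7), and a local search satisfies them when the score is separable (Theorem 9). These results do not control which local minimum is found. For least squares on $d$ variables there can be $d!$ of them, with arbitrarily different scores.

This paper shows that a continuous method can find the best one under the variance assumptions that justify the least-squares score.

In Section 2, we introduce *symmetrizable* weight matrices. On this class the signed function $-\log|\det(I-W)|$ is non-negative and bounds the distance to a DAG.

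In Section 3.1, we sharpen Theorem 7 of [18] for every differentiable convex score, and then list all KKT points and their multipliers for least squares. Section 3.2 turns to the signed penalty, for which stationarity and one matrix inequality imply global minimality. In the equal-variance model, the global minimizers form an analytic path from the unconstrained regression solution to the true DAG, which is reached at a finite penalty.

Section 4 contains the main result, Theorem 4. It bounds the error of a multiplier method on arbitrary positive definite input by two terms. One decays as $d^2\log K/K$ after $K$ iterations. The other measures how far the residual variances are from being non-decreasing. When the second term vanishes, the exact global minimizer is found in $\tilde O(\kappa d^3/\omega^2)$ iterations, where $\kappa$ is the condition number and $\omega$ is the smallest edge magnitude, capped at one. Neither the noise variances nor a penalty schedule are needed.

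**More on related work.** Deng et al. [4] extended the local guarantees of [18] using topological swaps, and Ng et al. [13] studied convergence to feasibility. Two works are closest to ours.

- Deng et al. [5] proved that a homotopy converges to the global minimum for $d=2$ and equal variances. They left higher dimensions open.
- Rey et al. [16] treated general $d$ with non-negative weights and equal variances. They showed that the true DAG is the unique minimizer of a population augmented Lagrangian and, when the multiplier equals the noise variance, its only acyclic KKT point. They also excluded spurious interior stationary points. Their convergence theorem is local.

We obtain a global guarantee in every dimension, with signed weights, unequal variances and finite samples. Our penalty and algorithm differ from those of [5], and we make no claim about their particular homotopy for $d>2$.

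The signed log-determinant appears in GOLEM [12], and its squared-weight version in DAGMA [1]. Node potentials are used to orient edges in [11, 20]. Least squares identifies the true DAG under equal variances [10] and, by a theorem of Chang and Kim [2], under non-decreasing variances. Combinatorial algorithms that remove one source or sink at a time already recover these models in polynomial time [3, 8, 14], and [7] attains the optimal sample complexity for equal Gaussian variances. We do not improve on their costs. Our contribution concerns what continuous optimization can be proved to do.

## 2 Characterizations of acyclicity

A matrix $W\in\mathbb R^{d\times d}$ has an edge $(i,j)$ when $W_{ij}\ne0$. Wei et al. [18] showed that $W$ is acyclic if and only if $h(|W|)=0$, where

$$h(A)=\sum_{p=1}^d c_p\operatorname{tr}(A^p),\qquad c_p>0. \tag{1}$$

We will also use the signed function

$$\bar h(W)=-\log|\det(I-W)|,$$

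which equals $\sum_{p\ge1}\operatorname{tr}(W^p)/p$ when the spectral radius $\rho(W)$ is below one. It vanishes on DAGs. It also vanishes on some cyclic matrices, because cycles of opposite signs can cancel. The following class excludes such examples.

Call $W$ *symmetrizable with potential* $y\in\mathbb R^d_{>0}$ if it has zero diagonal and $\operatorname{Diag}(y)(I-W)$ is symmetric positive definite. Appendix A contains the proofs of all statements.

**Lemma 1.**

(a) If $W$ is acyclic or symmetrizable, then every principal minor of $(I-W)^{-1}$ is at least $1$. In particular, $\bar h(W)\ge0$.

(b) If $W$ is symmetrizable with potential $y$ and $y_i\le y_j$, then $|W_{ji}|\le|W_{ij}|$ and $W_{ji}^2\le\bar h(W)$.

Thus, once the nodes are sorted by potential, every backward edge has magnitude at most $\bar h(W)^{1/2}$. It follows that a limit of symmetrizable matrices is acyclic exactly when $\bar h$ vanishes on it.

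## 3 Analysis of local and global optimality

Let $\Sigma\succ0$ be a population or sample second-moment matrix. Put $\Theta=\Sigma^{-1}$ and $\kappa=\|\Sigma\|\|\Theta\|$, where $\|\cdot\|$ is the Euclidean or spectral norm. For a vector or matrix $V$, let $\|V\|_\Sigma^2=\operatorname{tr}(V^T\Sigma V)$. The residual covariance and the least-squares score are

$$R(W)=(I-W)^T\Sigma(I-W),\qquad F(W)=\tfrac12\operatorname{tr}R(W).$$

Except in Proposition 1, $F$ denotes this score. The problem studied in [18] is

$$F^*=\min_W F(W)\quad\text{s.t.}\quad h(|W|)\le0. \tag{2}$$

For an ordering $\pi$ of the nodes, let $W^\pi$ be obtained by regressing each variable on all its predecessors. It is the unique minimizer of $F$ among matrices consistent with $\pi$. Write $D_j=R(W^\pi)_{jj}$ for the residual variances. Whenever an ordering $\pi$ is fixed, we label the nodes so that $\pi=(1,\dots,d)$.

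If $\Sigma$ is the covariance of a linear structural equation model (SEM) with independent noise and $\pi$ is a topological order, then $W^\pi$ is the true weight matrix and the $D_j$ are the noise variances.

### 3.1 Absolute value adjacency matrix

Applied to the positive and negative parts of $W$, the KKT conditions of [18] say that

$$W\text{ is acyclic}\quad\text{and}\quad|\nabla F(W)|\le\lambda\nabla h(|W|)\ \text{ entrywise}, \tag{3}$$

for some $\lambda\ge0$. Complementary slackness is automatic, since $|W|\circ\nabla h(|W|)=0$ for acyclic $W$ [18, Lemma 4].

**Proposition 1.** Let $F$ be any differentiable convex function, let $W$ satisfy (3), and let $0<\theta<1$. Then $W$ minimizes $F(V)+\lambda\theta^{1-d}h(|V|)$ over all $V$, cyclic or not, with $|V|\ge\theta|W|$.

This region is a neighborhood of $W$, so restricting to acyclic $V$ recovers Theorem 7 of [18]. For least squares, condition (3) can be solved completely.

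**Lemma 2.** The KKT points are exactly the matrices $W^\pi$, and a KKT point equals $W^\pi$ for each of its topological orders $\pi$. Moreover, $R(W^\pi)=\operatorname{Diag}(D)$. For $c_p=1/p$, the valid multipliers at $W^\pi$ are exactly those with $\lambda\ge\max_jD_j$.

Every ordering therefore gives a local minimum. For one edge of weight $w$ and unit noise, the reversed ordering has score greater than $(1+w^2)/2$, whereas $F^*=1$.

To distinguish the good orderings, we define for $\lambda\in(0,\infty]$ the *defect*

$$\Gamma_\lambda(\pi)=\sum_{j=1}^d\log\frac{D_j}{\min\{\lambda,D_j,\dots,D_d\}},\qquad \Gamma=\Gamma_\infty. \tag{4}$$

We have $0\le\Gamma\le\Gamma_\lambda$, and $\Gamma_\lambda=\Gamma$ for $\lambda\ge\|\Sigma\|$. Also, $\Gamma(\pi)=0$ if and only if $D_1\le\dots\le D_d$. The next lemma is a quantitative form of [2, Theorem 1] and uses its majorization idea.

**Lemma 3.** For every ordering, $F(W^\pi)\le e^{\Gamma(\pi)}F^*$. If $\Gamma(\pi)=0$, then $W^\pi$ is the unique global minimizer of (2).

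### 3.2 Signed adjacency matrix

We now drop the absolute value and forbid only self-loops:

$$\min_W\ F(W)+\lambda\bar h(W)\quad\text{s.t.}\quad W_{jj}=0,\quad j=1,\dots,d. \tag{5}$$

At $\lambda=0$ the penalty is omitted. Since $\bar h$ vanishes on DAGs, the value of (5) is a lower bound on $F^*$. Although (5) is non-convex, it has a simple certificate of global optimality.

**Theorem 2.** Let $\lambda\ge0$, and let $W$ be a stationary point of (5) with $I-W$ invertible. If $R(W)\succeq\lambda I$, then $W$ is a global minimizer of (5). If $R(W)\succ\lambda I$, it is the only one.

The next lemma converts such a lower bound on $R(W)$ into closeness to a particular DAG. Its constant does not depend on the dimension, the depth of the graph or the weights.

**Lemma 4.** Let $W$ be acyclic or symmetrizable, and suppose that $R(W)\succeq\operatorname{Diag}(s)$ for some $s\in\mathbb R^d_{>0}$. Fix any ordering $\pi$, and put

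$$\gamma_m=\sum_{j\le m}\log(D_j/s_j),\qquad m=0,\dots,d.$$

Then every $\gamma_m$ is non-negative. If $g=\max\{\gamma_{j-1},\gamma_j,\gamma_d\}\le1/5$, then

$$\|W_{\cdot j}-W^\pi_{\cdot j}\|_\Sigma^2\le4gD_j.$$

**Theorem 3.** Fix any ordering $\pi$, and let $0\le\lambda<\min_jD_j$.

(a) Problem (5) has a unique global minimizer $W(\lambda)$. It is symmetrizable, the Hessian of (5) is positive definite there, and $W(\lambda)$ depends analytically on $\lambda$.

(b) Suppose that $D_j=\sigma^2$ for all $j$. Whenever $d\log(\sigma^2/\lambda)\le1/5$,
$$\|W(\lambda)_{\cdot j}-W^\pi_{\cdot j}\|^2_\Sigma\le4d\sigma^2\log(\sigma^2/\lambda)\quad\text{for all }j.$$
Hence $W(\lambda)\to W^\pi$ as $\lambda\uparrow\sigma^2$. At $\lambda=\sigma^2$, the unique global minimizer of (5) is $W^\pi$.

(c) Suppose that, after changing the signs of some variables, $\Theta$ has non-positive off-diagonal entries. Then $W(\lambda)$ is also the unique minimizer of $F(W)+\lambda\bar h(|W|)$ over zero-diagonal $W$ with $\rho(|W|)<1$.

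Parts (a) and (b) give, in every dimension, a solution path of the kind sought in [5]. Part (c) gives a case in which it is also the path of an absolute value penalty. That case includes every SEM with at most one parent per node.

## 4 Algorithms

### 4.1 A method of multipliers

Write $B=I-W$, and attach multipliers $\delta\in\mathbb R^d_{>0}$ to the constraints in (5). The Lagrangian is

$$\mathcal L(B,\delta)=\tfrac12\operatorname{tr}(B^T\Sigma B)-\lambda\log|\det B|+\sum_j\delta_j(1-B_{jj}).$$

Let $\Delta=\operatorname{Diag}(\delta)$ and $\tau(x)=\frac12\big(x+\sqrt{x^2+4\lambda x}\big)$. Applying $\tau$ to eigenvalues, define

$$T=\tau(\Delta\Theta\Delta),\qquad B(\delta)=\Delta^{-1}T,\qquad b_j(\delta)=B(\delta)_{jj},\qquad\Phi_j(\delta)=\frac{\delta_j}{b_j(\delta)}. \tag{6}$$

**Lemma 5.** For $\lambda\ge0$, the matrix $B(\delta)$ is the unique global minimizer of $\mathcal L(\cdot,\delta)$. The normalized matrix $W=I-B(\delta)\operatorname{Diag}(b)^{-1}$ is symmetrizable with potential $\Phi(\delta)$, and $R(W)\succ\lambda\operatorname{Diag}(b)^{-2}$.

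The update $\delta\leftarrow\Phi(\delta)$ raises $\delta_j$ when the self-loop weight $1-b_j$ is positive, and lowers it when that weight is negative. It resembles Sinkhorn scaling and the matrix square root iteration of [6].

**Algorithm 1** (signed method of multipliers)

*Input:* $\Sigma$, a number of iterations $K$, $\lambda>0$ and $\delta^0\in\mathbb R^d_{>0}$. The defaults are $\lambda=\delta^0_1=\dots=\delta^0_d=\|\Sigma\|$.

1. For $k=0,\dots,K-1$, compute $B^k=B(\delta^k)$ and its diagonal $b^k$. Set $W^k=I-B^k\operatorname{Diag}(b^k)^{-1}$ and $\delta^{k+1}=\Phi(\delta^k)$.
2. For each $k$, let $\pi_k$ sort the nodes by increasing $\delta^{k+1}$, breaking ties arbitrarily.
3. Return the matrix $\widehat W$ of lowest score among $W^{\pi_0},\dots,W^{\pi_{K-1}}$.

Steps 2 and 3 only round the iterates and do not feed back into Step 1. Each iteration costs one symmetric eigendecomposition, and each rounding costs one Cholesky factorization.

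### 4.2 Global convergence

The analysis compares $\delta^k$ with an explicit sequence, as in the theory of monotone fixed-point iterations [19]. It rests on two properties of $\Phi$.

**Lemma 6.** Let $\lambda\ge0$.

(a) If $\delta\le\delta'$ entrywise, then $\Phi(\delta)\le\Phi(\delta')$. Moreover, $\Phi_j(\delta)\le\|\Sigma\|$.

(b) Fix any ordering $\pi$ and $0<t\le1$. If $\delta_j\le t\delta_{j+1}$ for $j<d$ and $\delta_d\le t\|\Sigma\|$, then
$$b_j(\delta)\le\kappa t+(1+\kappa t)\sqrt{\lambda/D_j}\quad\text{for all }j.$$

The initialization enters only through
$$r_0=\log\frac{\max_j\delta_j^0}{\min\{\|\Sigma\|,\min_j\delta^0_j\}},$$
which is zero for the default choice.

**Theorem 4 (main result).** For every $\Sigma\succ0$, $\lambda>0$, $\delta^0>0$ and $K\ge1$, the output $\widehat W$ of Algorithm 1 is a KKT point and a local minimum of (2). Fix any ordering $\pi$, and put

$$E=\Gamma_\lambda(\pi)+\frac{d(d+1)\log(6\kappa K)+2dr_0}{K}.$$

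(a) For every node $j$,
$$\frac1K\sum_{k<K}\min\Big\{1,\ \frac{\|W^k_{\cdot j}-W^\pi_{\cdot j}\|_\Sigma^2}{D_j}\Big\}\le15E.$$

(b) If $dE\le1/5$, then $F(\widehat W)\le\big(1+4\sqrt{\kappa dE}\big)^2e^{\Gamma(\pi)}F^*$.

(c) Let $\omega\in(0,1]$ be a lower bound on the non-zero entries of $|W^\pi|$. If $\Gamma(\pi)=0$ and $dE<\omega^2/(16\kappa)$, then $\widehat W=W^\pi$, the unique global minimizer of (2).

In particular, suppose that some ordering has non-decreasing residual variances. With the default parameters, Algorithm 1 then solves (2) exactly within

$$K=O\big(\kappa d^3\omega^{-2}\log(2\kappa d/\omega)\big)$$

iterations. The ordering $\pi$ appears only in the analysis and is unknown to the algorithm.

The defect term in $E$ does not grow with $K$, so the theorem also applies to sample covariances.

**Corollary 5.** Let $X=W^{\star T}X+z$ with $W^\star$ acyclic. Suppose that the $z_j$ are independent and centered, that their variances $\sigma_j^2>0$ are non-decreasing in some topological order, and that the $z_j/\sigma_j$ are sub-Gaussian. Let $\omega\in(0,1]$ bound the non-zero entries of $|W^\star|$ from below. Put $\mu=\max_{i,j}\sigma_j^2\Theta^\star_{ii}$, where $\Theta^\star$ is the population precision matrix.

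Run Step 1 with the default parameters on $\Sigma=\mathbf X^T\mathbf X/n$, formed from $n$ independent samples, with

$$n\ge C\mu^2d^2\omega^{-4}\log(2d/\alpha),\qquad \frac{K}{\log(6\kappa K)}\ge\frac{600\,\mu\,d(d+1)}{\omega^2}.$$

Here $C$ depends only on the sub-Gaussian constant. With probability at least $1-\alpha$, thresholding the entrywise median of $W^0,\dots,W^{K-1}$ at magnitude $\omega/2$ gives exactly the graph of $W^\star$.

## 5 Conclusion and future work

For least squares, we have strengthened the local guarantees of Wei et al. to (1) a certificate of global optimality for a signed relaxation, (2) a path of global minimizers ending at the true DAG under equal variances, and (3) a multiplier method that reaches the global minimum in polynomially many iterations under non-decreasing variances.

The global results require $\Sigma\succ0$ and a score without an $\ell_1$ term, so extensions to $n<d$ and to other losses remain open. The variance condition depends on the scale of the data, as least-squares structure learning does in general [15]. Our iteration counts assume exact arithmetic, and we report no experiments. Since the multipliers can span many orders of magnitude, a numerically stable implementation is a natural next step.

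## Appendix A: Proofs

We write $M_U$ for the principal submatrix of $M$ on $U$, and $[m]=\{1,\dots,m\}$. We use the following standard facts (see [9]).

- *Jacobi's identity:* $\det (M^{-1})_U=\det M_{U^c}/\det M$.
- *Hadamard–Fischer inequality:* if $M\succ0$, then $\det M\le\det M_{U^c}\prod_{j\in U}M_{jj}$.
- On positive definite matrices, inversion reverses the order $\preceq$ and the square root preserves it.

### A.1 Proofs for Section 2

**Proof of Lemma 1.** If $W$ is acyclic, then $(I-W)^{-1}$ is unit triangular after relabeling, so its principal minors equal $1$.

Now let $W$ be symmetrizable and put $B=I-W$. The matrix $\operatorname{Diag}(y)^{1/2}B\operatorname{Diag}(y)^{-1/2}$ is symmetric positive definite, has unit diagonal, and has the same principal minors as $B$. Hence $0<\det B\le\det B_{U^c}$ for every $U$. Jacobi's identity gives (a).

For (b), symmetry gives $y_iW_{ij}=y_jW_{ji}$. Therefore $|W_{ji}|\le|W_{ij}|$ and $W_{ji}^2\le W_{ij}W_{ji}$. For $i\ne j$, taking $U^c=\{i,j\}$ above gives $W_{ij}W_{ji}\le1-\det B\le\bar h(W)$. ∎

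### A.2 Proofs for Section 3.1

**Proof of Proposition 1.** The function $h$ is a polynomial in the entries of $A$ with non-negative coefficients. Hence

$$h(A)\ge h(A_0)+\langle\nabla h(A_0),A-A_0\rangle\qquad\text{for }A\ge A_0\ge0.$$

Take $A=|V|$ and $A_0=\theta|W|$. Acyclicity gives $h(A_0)=\langle\nabla h(A_0),A_0\rangle=0$. The entries of $\nabla h$ have degree at most $d-1$, so

$$h(|V|)\ge\theta^{d-1}\langle\nabla h(|W|),|V|\rangle.$$

Condition (3) implies $\langle\nabla F(W),W\rangle=0$. By convexity and (3),

$$F(V)\ge F(W)+\langle\nabla F(W),V\rangle\ge F(W)-\lambda\theta^{1-d}h(|V|).\qquad∎$$

**Proof of Lemma 2.** Put $B=I-W$, so that $\nabla F(W)=-\Sigma B$. Suppose that $W$ satisfies (3) and has topological order $\pi$. For $i<j$ there is no walk from $j$ to $i$, so $\nabla h(|W|)_{ij}=0$ and hence $(\Sigma B)_{ij}=0$. These are the normal equations that define $W^\pi$.

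Conversely, let $W=W^\pi$. Both $B^T$ and $\Sigma B$ are lower triangular, so their symmetric product $R(W)$ is diagonal. Thus $\Sigma B=B^{-T}\operatorname{Diag}(D)$, and

$$|\nabla F(W)_{ij}|=D_j\Big|\sum_{p=0}^{d-1}(W^p)_{ji}\Big|\le D_j\sum_{p=0}^{d-1}(|W|^p)_{ji}.$$

For $i=j$, both sides equal $D_j$. When $c_p=1/p$, the last sum is $\nabla h(|W|)_{ij}$, which gives the stated multipliers. Other coefficients in (1) give a gradient with the same zero pattern, and hence the same KKT points. ∎

**Proof of Lemma 3.** Every global minimizer equals $W^{\pi'}$ for some ordering $\pi'$. Let $D'_j$ be its residual variance at node $j$.

For $j\le m$, removing the regressors outside $[m]$ can only increase $D'_j$. The product of the resulting $m$ variances is $\det\Sigma_{[m]}=\prod_{j\le m}D_j$. Thus $S_m=\sum_{j\le m}\log(D_j'/D_j)$ satisfies $S_m\le0$, and $S_d=0$.

Put $a_j=\min_{i\ge j}D_i$. This sequence is non-decreasing, and $e^{-\Gamma(\pi)}D_j\le a_j\le D_j$. The inequality $x\ge a+a\log(x/a)$ and summation by parts give

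$$\sum_jD_j'\ \ge\ \sum_ja_j+\sum_ja_j\log\frac{D_j'}{D_j}\ =\ \sum_ja_j+\sum_{m<d}S_m(a_m-a_{m+1})\ \ge\ e^{-\Gamma(\pi)}\sum_jD_j.$$

If $\Gamma(\pi)=0$, then $a=D$ and equality holds throughout, which forces $D'=D$. Lemma 4, whose proof does not use the present lemma, applies to $W^{\pi'}$ with $s=D$ and gives $W^{\pi'}=W^\pi$. ∎

### A.3 Proofs for Section 3.2

**Proof of Theorem 2.** Put $B=I-W$. Stationarity says that $\Sigma B-\lambda B^{-T}=\Delta$ for some diagonal $\Delta=\operatorname{Diag}(\delta)$. Hence $T:=B^T\Sigma B-\lambda I$ equals $B^T\Delta$, and by symmetry it also equals $\Delta B$.

Write any competitor as $BH$. Substituting $B^T\Sigma B=T+\lambda I$ and $\Delta B=T$ in the Lagrangian of Section 4.1 gives

$$\mathcal L(BH,\delta)-\mathcal L(B,\delta)=\tfrac12\operatorname{tr}\big((H-I)^TT(H-I)\big)+\lambda\Big(\tfrac12\|H\|_F^2-\tfrac d2-\log|\det H|\Big). \tag{7}$$

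The last bracket is the sum of $\frac12x^2-\frac12-\log x$ over the singular values $x$ of $H$. It is non-negative and vanishes only for orthogonal $H$. The first term is non-negative when $T\succeq0$, and it is positive when $T\succ0$ and $H\ne I$. On matrices with unit diagonal, $\mathcal L$ equals the objective of (5). ∎

**Proof of Lemma 4.** Define

$$L=(I-W^\pi)\operatorname{Diag}(D)^{-1/2},\qquad C=(I-W)\operatorname{Diag}(s)^{-1/2},\qquad Z=C^{-1}L.$$

Lemma 2 gives $L^T\Sigma L=I$, and $C^T\Sigma C\succeq I$ by hypothesis. Hence $Z^TZ\preceq Z^TC^T\Sigma CZ=I$, so $\|Z\|\le1$.

*Leading minors.* Since $L$ is upper triangular, $Z_{[m]}=(C^{-1})_{[m]}L_{[m]}$. Put $p_m=\det Z_{[m]}$ and $p_0=1$. By Lemma 1(a),

$$1\ge p_m=e^{-\gamma_m/2}\det\big((I-W)^{-1}\big)_{[m]}\ge e^{-\gamma_m/2}.$$

Thus $\gamma_m\ge0$ and $1-p_m\le\gamma_m/2$.

*Diagonal entries.* Take a singular value decomposition $Z_{[j]}=USV^T$. Then

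$$Z_{[j]}^T-\operatorname{adj}Z_{[j]}=V(S-p_jS^{-1})U^T.$$

The singular values are at most $1$ and have product $p_j$. The diagonal entries of $S$ and of $p_jS^{-1}$ therefore lie in $[p_j,1]$, and the displayed matrix has norm at most $1-p_j$. Its $(j,j)$ entry is $Z_{jj}-p_{j-1}$. It follows that

$$1-Z_{jj}\le(1-p_{j-1})+(1-p_j)\le g,\qquad\|(I-Z)e_j\|^2\le2(1-Z_{jj})\le2g.$$

*Columns.* We have $\|Z^{-1}\|\le1/p_d\le e^{g/2}$. The ratio $r=\sqrt{s_j/D_j}=e^{(\gamma_{j-1}-\gamma_j)/2}$ lies in $[e^{-g/2},e^{g/2}]$. Moreover,

$$(I-W)e_j=\sqrt{s_j}\,LZ^{-1}e_j,\qquad (I-W^\pi)e_j=\sqrt{D_j}\,Le_j,\qquad\|Lx\|_\Sigma=\|x\|.$$

Consequently,

$$\frac{\|W_{\cdot j}-W^\pi_{\cdot j}\|_\Sigma}{\sqrt{D_j}}=\|rZ^{-1}(I-Z)e_j+(r-1)e_j\|\le e^g\sqrt{2g}+e^{g/2}-1.$$

For $g\le1/5$, the right side is at most $(1.73+0.24)\sqrt g\le2\sqrt g$. ∎

**Proof of Theorem 3.** We use Lemmas 5 and 6, which are proved independently in Section A.4.

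(a) Let $\underline\delta_j=\|\Sigma\|t^{d+1-j}$. Since $\lambda<\min_jD_j$, Lemma 6(b) gives $b_j(\underline\delta)\le1$ for all $j$ when $t$ is small. Thus $\Phi(\underline\delta)\ge\underline\delta$. By Lemma 6(a), the iterates of $\Phi$ from $(\|\Sigma\|,\dots,\|\Sigma\|)$ decrease and stay above $\underline\delta$. They converge to a positive fixed point $\delta$, at which every $b_j(\delta)=1$.

By Lemma 5, $W(\lambda)=I-B(\delta)$ is the unique minimizer of (5). It is symmetrizable and satisfies $R(W(\lambda))\succ\lambda I$. Identity (7) gives quadratic growth, so the Hessian is positive definite.

The analytic implicit function theorem now gives a local analytic branch of stationary points. The strict inequality $R\succ\lambda I$ persists along it, so by Theorem 2 the branch coincides with $W(\cdot)$.

(b) The bound is Lemma 4 with $s_j=\lambda$. At $\lambda=\sigma^2$, the matrix $B=I-W^\pi$ satisfies $\Sigma B=\lambda B^{-T}$. By (7) with $T=0$, it is a global minimizer, and every global minimizer $B'$ satisfies $B'B'^T=BB^T$.

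The last row of $B$ is $e_d^T$. The last row of $B'$ therefore has norm one, and since $B'_{dd}=1$, it also equals $e_d^T$. Comparing the last columns of $B'B'^T$ and $BB^T$ gives $B'e_d=Be_d$. Subtracting the outer product of this column leaves the same equation for the leading $(d-1)\times(d-1)$ blocks. By induction, $B'=B$.

(c) Sign changes preserve $F$, $\bar h$ and $|W|$, so we may assume that $\Theta$ has non-positive off-diagonal entries. The same then holds for the positive definite matrix $N=\Delta\Theta\Delta$. Hence $N+uI$ is an M-matrix for $u\ge0$, and its inverse is entrywise non-negative. The substitution $u=4\lambda\sin^2\phi$ verifies that

$$\tau(x)=x+\frac1{2\pi}\int_0^{4\lambda}\Big(1-\frac u{x+u}\Big)\sqrt{\frac{4\lambda-u}{u}}\,du.$$

Thus $\tau(N)$ has non-positive off-diagonal entries, and $W(\lambda)\ge0$. Its eigenvalues are real and less than $1$ by symmetrizability, so $\rho(W(\lambda))<1$ by Perron–Frobenius.

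Whenever $\rho(|V|)<1$, the power series gives $\bar h(|V|)\ge\bar h(V)$. Equality holds at $V=W(\lambda)$, so the claim follows from (a). ∎

### A.4 Proofs for Section 4

**Proof of Lemma 5.** We have $T\succ0$ and $\tau(x)^2=x(\tau(x)+\lambda)$. Hence $B=B(\delta)$ satisfies

$$B^T\Sigma B=T(\Delta\Theta\Delta)^{-1}T=T+\lambda I,\qquad\Delta B=T.$$

Identity (7) therefore applies and shows that $B$ is the unique minimizer. With $P=\operatorname{Diag}(b)^{-1}\succ0$, the remaining claims follow from

$$\operatorname{Diag}(\Phi(\delta))(I-W)=PTP,\qquad R(W)=P(T+\lambda I)P.\qquad∎$$

**Proof of Lemma 6.** Take $L$ as in the proof of Lemma 4, so that $\Theta=LL^T$. Put

$$v_j=L^Te_j,\qquad A=L^T\Delta^2L=\sum_i\delta_i^2v_iv_i^T,\qquad q(x)=\frac{\tau(x)}x=\frac{1+\sqrt{1+4\lambda/x}}2.$$

A singular value decomposition of $\Delta L$ shows that $T=\Delta L\,q(A)\,L^T\Delta$. Thus

$$b_j=\delta_j\,v_j^Tq(A)v_j,\qquad\Phi_j(\delta)=\frac1{v_j^Tq(A)v_j}.$$

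(a) Increasing $\delta$ increases $A$ in the order $\preceq$. This decreases $I+4\lambda A^{-1}$ and hence $q(A)$, so $\Phi_j$ increases. Since $q\ge1$, we also have $\Phi_j\le1/\Theta_{jj}\le\|\Sigma\|$.

(b) The $d$ vectors $u_i=\delta_iA^{-1/2}v_i$ satisfy $\sum_iu_iu_i^T=I$, so they are orthonormal. They also satisfy $\delta_iv_i^Tu_j=\delta_jv_j^Tu_i$. From $q(x)\le1+\sqrt{\lambda/x}$ we obtain

$$b_j\le\delta_j\Theta_{jj}+\sqrt\lambda\,v_j^Tu_j\le\kappa t+\sqrt\lambda\,v_j^Tu_j.$$

The matrix $L^{-1}$ is upper triangular with diagonal entries $\sqrt{D_j}$, and $e_j=\sum_{i\ge j}(L^{-1})_{ji}v_i$. Therefore

$$1\ge e_j^Tu_j=\sqrt{D_j}\,v_j^Tu_j+\sum_{i>j}(L^{-1})_{ji}\frac{\delta_j}{\delta_i}\,v_j^Tu_i.$$

By Cauchy–Schwarz and orthonormality, the last sum has magnitude at most $t\|L^{-1}\|\|v_j\|\le t\sqrt\kappa\le t\kappa$. Hence $v_j^Tu_j\le(1+\kappa t)/\sqrt{D_j}$. ∎

**Proof of Theorem 4.** The output is a KKT point by Lemma 2 and a local minimum by Proposition 1.

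By Lemma 5, we may apply Lemma 4 to each $W^k$ with $s_j=\lambda/(b^k_j)^2$. The corresponding quantities are

$$\gamma_m^k=\sum_{j\le m}\big(\log(D_j/\lambda)+2\log b_j^k\big)\ge0.$$

We first show that

$$\frac1K\sum_{k<K}\gamma_m^k\le E\qquad\text{for every }m. \tag{8}$$

Set

$$t=\frac1{2\kappa K},\qquad c=\min\{\|\Sigma\|,\min_j\delta_j^0\},\qquad\beta_j=\Big(\frac{\lambda}{\min\{\lambda,D_j,\dots,D_d\}}\Big)^{1/2}.$$

The $\beta_j$ are non-increasing, and $\beta_j\ge\max\{1,\sqrt{\lambda/D_j}\}$. Define the comparison sequence

$$\underline\delta_j^k=c\,t^{d+1-j}\big((1+2\kappa t)\beta_j\big)^{-k}.$$

For every $k$, we have $\underline\delta^k_j/\underline\delta^k_{j+1}=t(\beta_{j+1}/\beta_j)^k\le t$ and $\underline\delta^k_d\le t\|\Sigma\|$. Lemma 6(b) gives $b_j(\underline\delta^k)\le(1+2\kappa t)\beta_j$, which means that $\Phi(\underline\delta^k)\ge\underline\delta^{k+1}$. Since $\delta^0\ge\underline\delta^0$, Lemma 6(a) and induction give $\delta^k\ge\underline\delta^k$ for all $k$.

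The updates telescope, and $K\log(1+2\kappa t)\le1$. Hence

$$\sum_{k<K}\log b_j^k=\log\frac{\delta_j^0}{\delta_j^K}\le r_0+(d+1-j)\log(2\kappa K)+1+K\log\beta_j.$$

The average over $k$ of the $j$th summand in $\gamma^k_m$ is therefore at most

$$\log\frac{D_j}{\min\{\lambda,D_j,\dots,D_d\}}+\frac2K\big(r_0+(d+1-j)\log(2\kappa K)+1\big).$$

These bounds are non-negative, so we may sum them over all $j\le d$. Using $2d\le d(d+1)\log3$ gives (8).

(a) By Lemma 4, the $k$th summand is at most $5\max\{\gamma^k_{j-1},\gamma^k_j,\gamma^k_d\}$. This bound is trivial when the maximum exceeds $1/5$. Bound the maximum by the sum and apply (8).

(b) By (8), some $k<K$ has $\sum_{m=1}^d\gamma_m^k\le dE$. For this $k$, Lemma 4 gives

$$\|W^k_{\cdot j}-W^\pi_{\cdot j}\|_\Sigma^2\le4dE\,D_j\qquad\text{for all }j. \tag{9}$$

Summing over $j$ yields $\|W^k-W^\pi\|_\Sigma\le2\sqrt{dE}\,\|I-W^\pi\|_\Sigma$.

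Let $\widetilde W$ be $W^k$ with the entries that point backward in $\pi_k$ set to zero. By Lemma 1(b), the entry deleted from each pair $W^k_{ij},W^k_{ji}$ has the smaller magnitude. At least one of $W^\pi_{ij},W^\pi_{ji}$ is zero, so the deleted entry is at most the larger of the two errors in that pair. Hence $\|\widetilde W-W^k\|_F\le\|W^k-W^\pi\|_F$, and so

$$\|\widetilde W-W^\pi\|_\Sigma\le(1+\sqrt\kappa)\|W^k-W^\pi\|_\Sigma\le4\sqrt{\kappa dE}\,\|I-W^\pi\|_\Sigma.$$

Since $F(W)=\frac12\|I-W\|_\Sigma^2$, the triangle inequality gives

$$F(\widehat W)\le F(W^{\pi_k})\le F(\widetilde W)\le\big(1+4\sqrt{\kappa dE}\big)^2F(W^\pi).$$

Lemma 3 completes this part.

(c) The hypothesis implies $dE<1/5$, so (9) holds for some $k$. Since $x_i^2\le\Theta_{ii}\|x\|_\Sigma^2$ and $\Theta_{ii}D_j\le\kappa$, every entry of $W^k-W^\pi$ has magnitude at most $2\sqrt{\kappa dE}<\omega/2$.

For each edge $(i,j)$ of $W^\pi$, it follows that $|W^k_{ij}|>\omega/2>|W^k_{ji}|$. Lemma 1(b) then forces $\delta_i^{k+1}<\delta_j^{k+1}$. Thus $\pi_k$ is a topological order of $W^\pi$, and $W^{\pi_k}=W^\pi$ by Lemma 2. This matrix is the unique global minimizer by Lemma 3, so Step 3 returns it. ∎

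**Proof of Corollary 5.** Let $\pi$ be the given topological order, and put $\varepsilon=\omega^2/(600\mu d)$. Since $\mu\ge1$, we have $d\varepsilon\le1/600$.

Let $\Omega$ be the sample second-moment matrix of the variables $z_j/\sigma_j$. Products of sub-Gaussian variables are sub-exponential. Bernstein's inequality [17, Section 2.8] and a union bound give

$$\Pr\big(\max_{i,j}|(\Omega-I)_{ij}|>\varepsilon\big)\le2d^2e^{-c'n\varepsilon^2}\le\alpha,$$

where $c'>0$ depends only on the sub-Gaussian constant. We work on the complementary event. There $\Omega\succeq(1-d\varepsilon)I$, so $\Sigma\succ0$ and $\Theta\preceq\Theta^\star/(1-d\varepsilon)$.

The first $j-1$ data columns span the same space as the first $j-1$ noise columns. Put

$$a_j=\Omega_{j,[j-1]}(\Omega_{[j-1]})^{-1}\Omega_{[j-1],j},\qquad 0\le a_j\le \frac{d\varepsilon^2}{1-d\varepsilon}\le\varepsilon.$$

Then $D_j=\sigma_j^2(\Omega_{jj}-a_j)$ and $\|W^\pi_{\cdot j}-W^\star_{\cdot j}\|^2_\Sigma=\sigma_j^2a_j$. In particular, $1-2\varepsilon\le D_j/\sigma_j^2\le1+\varepsilon$. Because the $\sigma_j^2$ are non-decreasing,

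$$\Gamma(\pi)\le d\log\frac{1+\varepsilon}{1-2\varepsilon}\le4d\varepsilon.$$

The condition on $K$ now gives $E\le5d\varepsilon$.

Fix $j$. By (8) and Markov's inequality, more than half of the iterates satisfy $\gamma^k_{j-1}+\gamma^k_j+\gamma_d^k\le30d\varepsilon\le1/5$. For these iterates, Lemma 4 and the triangle inequality give

$$\|W^k_{\cdot j}-W^\star_{\cdot j}\|_\Sigma\le\sigma_j\big(\sqrt{120d\varepsilon(1+\varepsilon)}+\sqrt\varepsilon\big)\le12\sigma_j\sqrt{d\varepsilon}.$$

Hence $|W^k_{ij}-W^\star_{ij}|^2\le145\mu d\varepsilon<\omega^2/4$ for every $i$. The entrywise median obeys the same bound, so thresholding at $\omega/2$ recovers the support of $W^\star$. ∎
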